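# A short proof that the lasso penalized D-trace solution path is piecewise linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikahd and Motahari showed that the lasso penalized D-trace estimator of a differential network is a continuous piecewise linear function of the regularization parameter. This paper gives a two-step proof of their theorem. First, the minimizer always lies on one of finitely many lines. Second, by connectedness, it can pass from one line to another only where the two meet. The proof uses no subgradients, no optimality conditions on the zero entries and no separate continuity argument. It covers singular covariance estimates and ties, and it reaches the smallest threshold above which the estimator is well defined.

## 1 Introduction

Graphical models describe how the components of a system depend on each other, and a differential network records how these dependencies change between two states. Yuan et al. [14] estimate this network directly by minimizing a lasso penalized D-trace loss. Nikahd and Motahari [6] compute the estimator for a whole range of regularization parameters at once. Their method rests on their main theorem [6, Theorem 2.1], which says that the solution path is continuous and piecewise linear. Their statistical error bounds are independent of this theorem and are not treated here.

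Results of this type go back to Markowitz [5]; see [10] for the history. The usual proofs follow one of two approaches.

The first approach tracks the path. One writes down the subgradient optimality conditions, finds the next parameter at which a variable enters or leaves the active set, and checks that the conditions survive this event. This is the method of [7, 2, 9, 15], and of [6] itself. Singular matrices and simultaneous events require substantial extra work [12, 1].

The second approach exploits the fact that the optimality conditions are linear equations and inequalities once the signs are fixed, as in the theory of polyhedral multifunctions [8]. It gives the simplest earlier proof that we know, written for the lasso by Mairal and Yu [4, Lemmas 1 and 2]. They characterize minimizers by subgradients, verify this characterization along the chord between two solutions with equal signs, and count sign patterns. They then verify it again at one-sided limits to obtain continuity.

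Both approaches construct points and then certify them as optimal, so both need necessary and sufficient conditions for a nonsmooth problem. In this paper we dispense with those conditions. We use only that the gradient of a quadratic polynomial vanishes at a local minimum, and that an interval is connected.

The ingredients are classical. The formula for the solution on an active set and the counting of sign patterns appear in [7, 2, 4]. Our second step is a one-dimensional relative of the fact that a continuous selection of finitely many affine maps is affine on polyhedral pieces [11, Chapter 2]. It also uses the standard observation that optimality is preserved under limits, as in the continuity proof of [15]. Our contribution is to note that these facts alone prove the theorem, without continuity being established first. No cited result is used in the proof.

Section 2 sets up the problem and states the theorem. Section 3 compares the proofs and recovers the formulas for the knots, and Section 4 concludes. The proof is in Appendix A.

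### 1.1 Notations

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise, and $\langle A,B\rangle=\mathrm{tr}(AB^\top)$. We write $\otimes$ for the Kronecker product and $\mathrm{vec}(A)$ for the vector of stacked columns of $A$. For an index set $\mathcal A$, the corresponding subvector and principal submatrix are $\mathbf x_{\mathcal A}$ and $\Gamma_{\mathcal A,\mathcal A}$.

## 2 Material and methods

### 2.1 Non-paranormal graphical models

A random vector is non-paranormal if increasing transformations of its coordinates make it Gaussian. Its graph is given by the support of the precision matrix of that Gaussian [3]. The differential network of two such models is the difference of their precision matrices. Below, the data enter only through two covariance estimates, and it does not matter how these were obtained.

### 2.2 Problem setting

Let $\hat\Sigma,\hat\Sigma'\in\mathbb R^{d\times d}$ be symmetric and positive semi-definite. For $\lambda\ge0$, consider

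$$
\min_{\Delta\in\mathbb R^{d\times d}}\ \frac14\Big(\langle\hat\Sigma\Delta,\Delta\hat\Sigma'\rangle+\langle\hat\Sigma'\Delta,\Delta\hat\Sigma\rangle\Big)-\langle\Delta,\hat\Sigma-\hat\Sigma'\rangle+\lambda\|\Delta\|_1. \tag{1}
$$

In the variable $\mathbf x=\mathrm{vec}(\Delta)$, the objective is

$$
F_\lambda(\mathbf x)=\tfrac12\mathbf x^\top\Gamma\mathbf x+\mathbf v^\top\mathbf x+\lambda\|\mathbf x\|_1,
$$

where $\Gamma=\frac12(\hat\Sigma\otimes\hat\Sigma'+\hat\Sigma'\otimes\hat\Sigma)$ and $\mathbf v=\mathrm{vec}(\hat\Sigma'-\hat\Sigma)$. The matrix $\Gamma$ is symmetric and positive semi-definite, so

$$
F_\lambda(\mathbf x)\ge(\lambda-\|\mathbf v\|_\infty)\|\mathbf x\|_1. \tag{2}
$$

Since $F_\lambda(\mathbf 0)=0$, zero is the only minimizer when $\lambda>\|\mathbf v\|_\infty$.

As in [6], the solution path is defined on a half-line where the minimizer is unique. Call $\lambda_*\ge0$ a *threshold* if (1) has exactly one minimizer $\hat\Delta(\lambda)$ for every $\lambda>\lambda_*$. Thresholds exist by (2). Their infimum is again a threshold, so there is a smallest one.

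### 2.3 Solution path

Given an index set $\mathcal A$ with $\Gamma_{\mathcal A,\mathcal A}$ invertible, and signs $\mathbf s\in\{-1,1\}^{\mathcal A}$, define an affine map $g:\mathbb R\to\mathbb R^{d^2}$ by

$$
g(\lambda)_{\mathcal A}=-(\Gamma_{\mathcal A,\mathcal A})^{-1}(\mathbf v_{\mathcal A}+\lambda\mathbf s),\qquad g(\lambda)_{\mathcal A^c}=\mathbf 0. \tag{3}
$$

The empty set gives the zero map. We call these maps the *candidate lines*. There are finitely many of them.

**Theorem 2.1.** *Let $\lambda_*$ be any threshold, for instance the smallest. There are $\infty=\lambda_0>\lambda_1>\dots>\lambda_T=\lambda_*$ such that $\hat\Delta(\lambda)=0$ for $\lambda\ge\lambda_1$ and, for $1\le t<T$,*

$$
\hat\Delta(\lambda)=\frac{\lambda_t-\lambda}{\lambda_t-\lambda_{t+1}}\hat\Delta(\lambda_{t+1})+\frac{\lambda-\lambda_{t+1}}{\lambda_t-\lambda_{t+1}}\hat\Delta(\lambda_t),\qquad\lambda\in[\lambda_{t+1},\lambda_t]. \tag{4}
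$$

*Here $\hat\Delta(\lambda_T)$ denotes the limit of $\hat\Delta(\lambda)$ as $\lambda\downarrow\lambda_T$. This limit exists and solves (1) at $\lambda_T$. On each segment, $\mathrm{vec}(\hat\Delta)$ coincides with a candidate line.*

The proof is given in Appendix A.

**Remark 1.** This is [6, Theorem 2.1] with the two ends of the path made explicit. There, (4) is also written for $t=0$. Read as a limit $\lambda_0\to\infty$, it says that the path is constant on $[\lambda_1,\infty)$.

**Remark 2.** The smallest threshold can be positive. Take $d=2$, let $\hat\Sigma$ be the all-ones matrix, and let $\hat\Sigma'=I$. For $r>0$, the objective at $\Delta=r\begin{pmatrix}-1&1\\1&-1\end{pmatrix}$ equals $(4\lambda-2)r$, so it is unbounded below when $\lambda<1/2$. In particular, (1) cannot always be rewritten as a least squares lasso [13].

## 3 Results

### 3.1 Comparison with earlier proofs

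The table lists the steps of the earlier proofs that Appendix A avoids.

| Step | Nikahd and Motahari [6] | Mairal and Yu [4] | Appendix A |
|---|---|---|---|
| Subdifferential of the $\ell_1$ norm | used | used | not used |
| Inequalities for the zero entries | used | used | not used |
| Sufficiency of the optimality conditions | used | used | not used |
| Analysis of entering and leaving variables | used | not used | not used |
| Separate argument for continuity | used | used | not used |

Two difficulties of path tracking also disappear. The invertibility of $\Gamma_{\mathcal A,\mathcal A}$ along the path is proved rather than assumed. Ties need no attention either, which matters for the D-trace loss. Problem (1) is invariant under transposition, so a unique minimizer is symmetric and its off-diagonal entries always enter and leave in pairs.

The proof does not rely on convexity. Positive semi-definiteness is used only in (2). For example, add to (1) the nonconvex constraint that $\Delta$ has at most $c$ non-zero entries, and define thresholds for this new problem. Appendix A still applies if we keep only feasible $\mathbf x$ and the candidate lines with $|\mathcal A|\le c$.

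The chord argument of [4] does give a better bound on the number of segments than ours, since it allows at most one segment per sign pattern. No such bound is part of the theorem.

### 3.2 Hitting and crossing times

The proof may list knots at which the path does not bend, and these can be discarded. Although the theorem does not require it, we check that every actual bend is given by one of the two formulas in [6, Algorithm 1].

Suppose that at $\mu>\lambda_*$ the path passes from a candidate line $g$ to a different one $g'$, with data $(\mathcal A,\mathbf s)$ and $(\mathcal A',\mathbf s')$. By (3), the vector $g'(\lambda)$ is the only solution $\mathbf x$ of

$$
x_e=0\quad(e\notin\mathcal A'),\qquad(\Gamma\mathbf x+\mathbf v)_e=-\lambda s'_e\quad(e\in\mathcal A').
$$

Substitute $\mathbf x=g(\lambda)$. Each equation becomes affine in $\lambda$ and holds at $\mu$. Since $g\ne g'$, the equation for some index $e$ is not an identity, and $\mu$ is its only root.

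For $e\notin\mathcal A\cup\mathcal A'$, the equation reads $0=0$. For $e\in\mathcal A\cap\mathcal A'$, it reads $\lambda s_e=\lambda s'_e$, which is an identity because it holds at $\mu>0$. Hence $e\in\mathcal A\setminus\mathcal A'$ or $e\in\mathcal A'\setminus\mathcal A$. Solving the equation gives, respectively,

$$
\mu=-\frac{[(\Gamma_{\mathcal A,\mathcal A})^{-1}\mathbf v_{\mathcal A}]_e}{[(\Gamma_{\mathcal A,\mathcal A})^{-1}\mathbf s]_e}
\qquad\text{or}\qquad
\mu=\frac{\Gamma_{e,\mathcal A}(\Gamma_{\mathcal A,\mathcal A})^{-1}\mathbf v_{\mathcal A}-v_e}{s'_e-\Gamma_{e,\mathcal A}(\Gamma_{\mathcal A,\mathcal A})^{-1}\mathbf s},
$$

with a non-zero denominator. These are the crossing time and the hitting time of the variable $e$.

## 4 Conclusions

The piecewise linearity of the lasso penalized D-trace path follows from uniqueness, finiteness and connectedness. The Kronecker structure of $\Gamma$ plays no role. The same proof therefore applies to every positive semi-definite quadratic loss with an $\ell_1$ penalty, including the ordinary lasso, above any threshold of uniqueness.

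## Appendix A: Proof of Theorem 2.1

Write $\hat{\mathbf x}(\lambda)=\mathrm{vec}(\hat\Delta(\lambda))$, and let $g_1,\dots,g_K$ be the distinct candidate lines.

**Step 1: the minimizer lies on a candidate line.** Fix $\lambda>\lambda_*$. Let $\mathcal A$ be the support of $\hat{\mathbf x}=\hat{\mathbf x}(\lambda)$, and let $\mathbf s=\mathrm{sign}(\hat{\mathbf x}_{\mathcal A})$. If $\mathcal A$ is empty, then $\hat{\mathbf x}$ lies on the zero line. Otherwise, note that $\|\mathbf x\|_1=\mathbf s^\top\mathbf x_{\mathcal A}$ for all $\mathbf x$ supported on $\mathcal A$ and close to $\hat{\mathbf x}$. By uniqueness, $\hat{\mathbf x}_{\mathcal A}$ is therefore a strict local minimizer of

$$
q(\mathbf u)=\tfrac12\mathbf u^\top\Gamma_{\mathcal A,\mathcal A}\mathbf u+(\mathbf v_{\mathcal A}+\lambda\mathbf s)^\top\mathbf u.
$$

Thus $\nabla q(\hat{\mathbf x}_{\mathcal A})=\mathbf 0$. Moreover, $\Gamma_{\mathcal A,\mathcal A}$ is invertible, since $q$ would be constant on the line through $\hat{\mathbf x}_{\mathcal A}$ in the direction of any non-zero null vector. Solving $\nabla q=\mathbf 0$ gives (3), so $\hat{\mathbf x}(\lambda)=g_k(\lambda)$ for some $k$.

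**Step 2: it changes lines only where two lines meet.** Two distinct affine maps agree for at most one value of $\lambda$. Let $\lambda_1>\dots>\lambda_{T-1}$ be the finitely many values above $\lambda_*$, possibly none, at which two of the $g_k$ agree. Put $\lambda_0=\infty$ and $\lambda_T=\lambda_*$. Each set

$$
C_k=\bigcap_{\mathbf x}\big\{\lambda\ge0:\ F_\lambda(g_k(\lambda))\le F_\lambda(\mathbf x)\big\}
$$

is closed, because both sides of each inequality are continuous in $\lambda$. The sets $C_1,\dots,C_K$ cover $(\lambda_{t+1},\lambda_t)$ by Step 1. They are pairwise disjoint on this interval, because the minimizer is unique and no two lines meet there. An interval is connected, so a single $C_k$ contains $(\lambda_{t+1},\lambda_t)$. Being closed, it also contains the finite endpoints.

Hence $\hat{\mathbf x}=g_k$ on this interval and at its finite endpoints, where at $\lambda_T$ the minimizer $g_k(\lambda_T)$ is the limit from the right. For $t\ge1$, this is (4), since $g_k$ is affine. For $t=0$, the affine map $g_k$ vanishes for all large $\lambda$ by (2), so it is identically zero. $\qquad\blacksquare$
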